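# Polynomial-Time Rates for Fitting Functional Mixture Regressions: A Staircase in the Model Order under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a functional finite mixture regression can be fitted in polynomial time when its order grows with the sample size $n$. The errors are standard normal, and the coefficient functions lie in a ball of a reproducing kernel Hilbert space. The operator formed from the reproducing and covariance kernels has eigenvalues of order $j^{-2r}$. The predictor is observed through its scores in the corresponding eigenbasis, which are assumed independent and uniform. The true mixture has at most $\lceil(\log n)^\gamma\rceil$ components, with no separation condition, and the estimator must return a mixture, of any order. Under the randomized exponential time hypothesis (ETH), for every noninteger $\gamma>0$, the optimal exponent of the squared Hellinger risk among polynomial-time estimators is
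$$\min\Big\{\frac{2r}{2r+1},\ \frac{2}{\lceil\gamma\rceil}\Big\}.$$
Thus, the minimax exponent $2r/(2r+1)$ is lost when $\gamma$ passes $2+\lfloor 1/r\rfloor$. The upper bound on the risk comes from a new algorithm and needs no complexity hypothesis. The lower bound also holds for Gaussian predictors.

*Key words and phrases:* Computational lower bound, functional data, minimax rate, mixture regression, reproducing kernel Hilbert space.

## 1. Introduction

In imaging and longitudinal studies, the effect of a curve or an image on an outcome often differs between groups of subjects that are not identified in advance. A mixture of functional linear regressions describes this by giving each group its own coefficient function. These functions are what the analyst inspects, and a density estimate that is not itself a mixture does not supply them.

Yao, Fu and Lee (2011) fitted such mixtures using functional principal components. Wang, Liu and Zhu (2023) placed them in the reproducing kernel Hilbert space (RKHS) framework of Cai and Yuan (2012). For $q$ components, they gave the rate $(q/n)^{2r/(2r+1)}$ for the global maximizer of a penalized likelihood. They computed their estimator by an EM algorithm, which is not known to reach that maximizer. We study whether optimal estimation and efficient computation can be achieved together.

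Let $\mathcal F$ be an RKHS with kernel $K$, and let $\phi$ be the standard normal density. We observe $n$ independent copies of a scalar response $Y$ and a centered functional predictor $X$. The conditional density $f^*$ of $Y$ belongs to
$$\mathcal M_q(R)=\Big\{\sum_{k=1}^q\pi_k\,\phi(y-\langle x,\beta_k\rangle):\ \pi_k\ge0,\ \sum_{k=1}^q\pi_k=1,\ \|\beta_k\|_K\le R\Big\},\tag{1.1}$$
where $R>0$ is fixed. Following Wang, Liu and Zhu (2023), an estimate is a finite mixture of this form, of any order, with coefficient functions anywhere in $\mathcal F$. Its loss is
$$\mathcal R_n(\hat f,f^*)=E_X\int\Big(\sqrt{\hat f(y|X)}-\sqrt{f^*(y|X)}\Big)^2dy.\tag{1.2}$$
We ask three questions:

(a) can a polynomial-time algorithm return a mixture that attains the minimax exponent;

(b) if the answer depends on the order, where does it change; and

(c) what is the best exponent beyond that point?

We answer them for $q=\lceil(\log n)^\gamma\rceil$ and a predictor with observed, independent, uniform scores.

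(i) Under randomized ETH, no polynomial-time estimator that returns a mixture has worst-case risk $O(n^{-a})$ with $a>2/\lceil\gamma\rceil$.

(ii) For every $a<\min\{2r/(2r+1),\,2/(\lfloor\gamma\rfloor+1)\}$, we construct such an estimator with risk $O(n^{-a})$.

(iii) Together with the statistical lower bound, these results give the exact exponent for noninteger $\gamma$. The computational loss disappears if either the time limit or the requirement to return a mixture is dropped.

The closest earlier work concerns finite-dimensional Gaussian models. Diakonikolas and Kane (2020) use moments of order $2m$ to confine the parameters of a $q$-component mixture to a set with an $\epsilon$-cover of size $(q/\epsilon)^{O_m(q^{1/m})}$. Our algorithm builds on their dimension count. Their time bound for mixtures of regressions contains the term $(q/\epsilon)^{O(\log^2q)}$, which is superpolynomial in $n$ when $\epsilon=n^{-c}$ and $q\to\infty$. Diakonikolas and Kane (2025) and Cao, Qi and Wang (2026) obtain polynomial-time estimators of the joint law, but these are not mixtures of regressions. For Gaussian location mixtures, He and Cheng (2026) attain the sharp rate with a mixture, in time polynomial for each fixed order.

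Computational barriers for sparse mixture regression are known for restricted classes of algorithms (Fan et al. (2018); Arpino and Venkataramanan (2023)). That a restriction on the output can make learning hard goes back to Pitt and Valiant (1988). Zhang, Wainwright and Jordan (2014) derived a rate gap of this kind for sparse regression from a worst-case hypothesis. We know of no earlier determination of the polynomial-time exponent for mixture regressions of growing order.

Section 2 states the results and describes the estimator. Section 3 gives numerical values, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology

We first bound the exponent from both sides, and then describe the algorithm.

### 2.1. Optimal rate of convergence in polynomial time

Let $\Sigma$ be the covariance operator of $X$, and let $(\rho_j,\varphi_j)$ be the eigenpairs of $K^{1/2}\Sigma K^{1/2}$ with $\rho_j>0$. Put
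$$\psi_j=K^{1/2}\varphi_j,\qquad Z_j=\rho_j^{-1/2}\langle X,\psi_j\rangle,\qquad b_j=\rho_j^{1/2}\langle\beta,\psi_j\rangle_K .$$
Then $\langle X,\beta\rangle=b\cdot Z$, and the RKHS ball becomes the ellipsoid $\mathcal E=\{b:\sum_jb_j^2/\rho_j\le R^2\}$. We identify a mixture with its mixing distribution $G$ on the vectors $b$.

**A1.** $\rho_j\asymp j^{-2r}$ for some $r>0$.

**A2.** The scores $Z_j$ are independent and uniform on $[-\sqrt3,\sqrt3]$.

**A2′.** The scores are independent standard normal; that is, the design is Gaussian.

An estimator is *efficient* if it is a randomized Turing machine that runs in time $n^{O(1)}$, given $n^{O(1)}$ binary digits of each response and of each of its first $n^{O(1)}$ scores. It may depend on $r$, $R$, $\gamma$, and the constants in A1. An *efficient mixture estimator* outputs rational weights and finitely supported rational vectors $b$.

With $q_n=\lceil(\log n)^\gamma\rceil$, let $\kappa(\gamma)$ be the supremum of those $a$ for which some efficient mixture estimator satisfies
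$$\sup_{f^*\in\mathcal M_{q_n}(R)}E\,\mathcal R_n(\hat f,f^*)=O(n^{-a}).\tag{2.1}$$

**Computational lower bound**

We use the following standard hypothesis.

**B1 (randomized ETH).** For some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), B1 also excludes time $2^{o(M)}$ on formulas with $M$ clauses.

**Theorem 1.** *Assume A1, B1, and either A2 or A2′. For every $\gamma>0$,*
$$\kappa(\gamma)\le\min\Big\{\frac{2r}{2r+1},\frac{2}{\lceil\gamma\rceil}\Big\}.$$
*This remains true if each fitted component may have its own intercept and error density.*

Theorem 1 covers any finite-precision EM algorithm that runs on the scores in polynomial time, whatever its penalty, initialization, or fitted order.

The proof builds a mixture from a solution of a 3-SAT instance. Its low-order moments do not depend on the solution, so its samples can be simulated without knowing one. Nevertheless, any mixture that fits those samples reveals that a solution exists. Simulating low-order information without a witness is an idea from zero-knowledge proofs; see, for example, Broadbent and Grilo (2020). The difficulty here is to use few enough components to match the upper bound.

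**Upper bound**

**Theorem 2.** *Assume A1 and A2. For every $\gamma>0$ and every*
$$a<\min\Big\{\frac{2r}{2r+1},\frac{2}{\lfloor\gamma\rfloor+1}\Big\},$$
*there is an efficient mixture estimator, with at most $n$ components, that satisfies (2.1).*

No separation between components and no lower bound on their weights is required.

**The exact exponent**

**Theorem 3.** *Assume A1, A2, and B1.*

(a) *For every noninteger $\gamma>0$,*
$$\kappa(\gamma)=\min\Big\{\frac{2r}{2r+1},\frac{2}{\lceil\gamma\rceil}\Big\}.\tag{2.2}$$

(b) *We have $\kappa(\gamma)=2r/(2r+1)$ for $\gamma<2+\lfloor1/r\rfloor$, and $\kappa(\gamma)<2r/(2r+1)$ for $\gamma>2+\lfloor1/r\rfloor$.*

(c) *If instead $\log q_n/\log\log n\to\infty$, no efficient mixture estimator satisfies (2.1) for any $a>0$.*

(d) *If either the time limit or the requirement to return a mixture is dropped, the optimal exponent is $2r/(2r+1)$ for every $\gamma$. This part does not need B1.*

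Formula (2.2) has a simple interpretation. Let $j=\lceil\gamma\rceil$. A distribution with $(\log n)^\gamma$ atoms can hide the solution of a hard problem from its first $2j-1$ moments, but not from its first $2j$. Moments of order $2j$ are lost in the noise when the atoms lie within $s=n^{-1/(4j)}$ of each other. At that scale, three moments can be fitted efficiently and the fourth cannot. The resulting squared Hellinger distance is $s^8=n^{-2/j}$.

### 2.2. The estimation algorithm

Put $m=\max(2,\lfloor\gamma\rfloor+1)$, and split the sample in half.

1. **Pilot.** From the first half, compute an orthogonal series estimate $\hat L$ of $f^*(y|x)/\phi(y)$.
2. **Dimension reduction.** Use the gradient of $\hat L$ to find a subspace $V$ of dimension $q+O(1)$. From the second half, estimate the moments up to order $2m$ of the mixing distribution projected on $V$.
3. **Charts.** From these moments, construct rational maps in $O(q^{1/m}\log q)$ variables whose images pass near the atoms.
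4. **Third-order correction.** Extend each map by a bounded number of Newton and conjugate-direction moves. A location error $s$ then costs only about $s^4$ in a smooth objective.
5. **Greedy fitting.** Add $n$ components one at a time. Each nearly maximizes the inner product with the current residual over the extended maps.

The maps have so few variables that step 5 can be solved globally in polynomial time by real algebraic methods.

Step 3 minimizes a regularized Christoffel polynomial in one variable, a device that Marx et al. (2021) use to recover graphs of functions. Step 4 is related to the tractability of third-order optimality conditions (Anandkumar and Ge (2016); Ahmadi and Zhang (2022)), although we need a comparison with a prescribed unknown point. Step 5 is the herding iteration of Chen, Welling and Smola (2010).

## 3. Numerical Illustration

Table 1 evaluates (2.2). Beyond the threshold, additional smoothness no longer improves the exponent. We report no simulations, because the algorithm is designed to settle the exponent and is not practical.

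*Table 1. The exponent $\kappa(\gamma)$ under A1, A2, and B1.*

| | Minimax | $0<\gamma<2$ | $2<\gamma<3$ | $3<\gamma<4$ | $4<\gamma<5$ |
|---|---|---|---|---|---|
| $r=1/2$ | 1/2 | 1/2 | 1/2 | 1/2 | 2/5 |
| $r=1$ | 2/3 | 2/3 | 2/3 | 1/2 | 2/5 |
| $r=2$ | 4/5 | 4/5 | 2/3 | 1/2 | 2/5 |

## 4. Conclusion

Under A1, A2, and B1, a polylogarithmic model order leaves the statistical exponent unchanged, but lowers the polynomial-time exponent in steps. For $r>1$, the first step occurs at about $(\log n)^2$ components. The least favorable mixtures have closely spaced components, so the lower bound says nothing about well-separated ones.

Three questions remain. Our bounds do not match at the integers $\gamma\ge2+\lfloor1/r\rfloor$, where the exponent jumps. The upper bound is not proved for Gaussian or unknown designs. We also do not know whether it can be attained with only $q$ fitted components.

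## Appendix: Technical Lemmas and Proofs of Theorems

### A1. Technical Lemmas

Fix a small rational $\eta>0$. Constants $C$ may depend on $\eta$ and the fixed model parameters, but not on $n$ or $G$. We take $n$ large, and write $a\lessapprox b$ for $a\le(\log n)^Cb$. The Euclidean norm is $|\cdot|$, except that $|\alpha|$ is the degree of a multi-index.

Let $\mathbb P_0$ be the law under which $Y\sim N(0,1)$ is independent of $Z$. Write $\|\cdot\|_w$ for the norm of $L^w(\mathbb P_0)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product when $w=2$. The likelihood ratio of one component is
$$L_b=\exp\{Y\,b\cdot Z-(b\cdot Z)^2/2\}=\sum_{j\ge0}\frac{\mathrm{He}_j(Y)\,(b\cdot Z)^j}{j!}.\tag{A.1}$$
The Hermite polynomials are orthogonal, with $\|\mathrm{He}_j\|^2=j!$ and $\|\mathrm{He}_j\|_4\le3^{j/2}\sqrt{j!}$. With $L_G=\int L_b\,dG$, the loss (1.2) equals $\|\sqrt{L_{\hat G}}-\sqrt{L_G}\|^2$.

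Under A2 or A2′, the scores are symmetric and their even moments are at most those of $N(0,1)$. Hence,
$$E(b\cdot Z)^{2j}\le(2j-1)!!\,|b|^{2j}.\tag{A.2}$$
Let $P_\alpha(Z)$ be the product orthonormal polynomials of the scores. Each is orthogonal to all monomials of degree at most $|\alpha|$ other than $Z^\alpha$. Therefore, a multiple $\tilde P_\alpha$, by a factor bounded in terms of $|\alpha|$, satisfies
$$E\{\tilde P_\alpha(Z)(b\cdot Z+t)^{|\alpha|}\}=b^\alpha\quad\text{for all }b\text{ and all real }t.\tag{A.3}$$

Until Lemma 5, assume A1 and A2. Only the bound $\rho_j\le Cj^{-2r}$ is used there, so by decreasing $r$ slightly we may take it rational.

Let $b_{>p}$ be $b$ with its first $p$ coordinates set to zero. Since $(b\cdot Z)^2\le6p|b|^2+2(b_{>p}\cdot Z)^2$, (A.2) gives
$$Ee^{t(b\cdot Z)^2}\le\sqrt2\,e^{6pt|b|^2}\quad\text{if }t\geq0\text{ and }8t|b_{>p}|^2\le1.\tag{A.4}$$
Choose integers $p_0$ and $B$ such that $|b_{>p_0}|\le1/40$ and $|b|\le B-1$ on $\mathcal E$. Put
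$$\Omega=\{b:|b|\le B,\ |b_{>p_0}|\le1/20\}.$$
We have $E_0L_b^w=E\exp\{w(w-1)(b\cdot Z)^2/2\}$ for all real $w$, so $\|L_b\|_4\le C$ on $2\Omega$.

Let $\Psi(b)$ be the sum (A.1) over $j\le J=\lceil2\log_2n\rceil$, and put $\Psi(G)=\int\Psi\,dG$. For $b\in2\Omega$,
$$\|L_b-\Psi(b)\|\le C/n,\qquad\|\partial_v^l\Psi(b)\|\le C|v|^l\quad(0\le l\le4).\tag{A.5}$$
The first bound holds because the squared norm is at most $2^{-J}Ee^{2(b\cdot Z)^2}$. For the second, apply Hölder's inequality to $\partial_v^lL_b=(v\cdot Z)^l\mathrm{He}_l(Y-b\cdot Z)L_b$, and note that $\Psi(b)$ is a fixed orthogonal projection of $L_b$.

We describe all statistics as functions of the exact data. On the event $\max_i|Y_i|\le n$, which has probability $1-O(n^{-1})$, rounding the data to $n$ binary places changes the sample averages below by an exponentially small amount.

**Lemma 1.** *Let $G$ be a distribution on $\mathcal E$.*

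(a) *For $g\ge0$, $\|\sqrt g-\sqrt{L_G}\|^2\le2n^\eta\|g-L_G\|^2+Cn^{-2}$.*

(b) *If $\|e\|_4\le n^{O(1)}$, then $E_Ge^2\le n^\eta\|e\|^2+C$.*

(c) *From the first half of the sample, one can efficiently compute a polynomial $\hat L$, of degree at most $J$ in $Y$ and total degree at most $J$ in $Z$, such that*
$$E\|\hat L-\Psi(G)\|^2\le Cn^{-2r/(2r+1)+2\eta}.$$

*Proof.* By (A.4) with $p$ depending on $w$, and by convexity, $E_0L_G^w\le C_w$ for every integer $w$. Thus, $\mathbb P_0(L_G\notin[n^{-\eta},n^\eta])$ decreases faster than any power of $n$.

For (a), use $(\sqrt g-\sqrt{L_G})^2\le(g-L_G)^2/L_G$ where $L_G\ge n^{-\eta}$. Elsewhere, use the bound $|g-L_G|$ and the Cauchy–Schwarz inequality. For (b), split $E_0(e^2L_G)$ at $L_G=n^\eta$ and use the same inequality.

For (c), let $\omega_i=\max(2,\theta i^r)$, where $\theta>0$ is rational and $8\theta^2i^{2r}\rho_iR^2\le1$ for all $i$. By (A.4), $E\exp\{(\sum_i\omega_ib_iZ_i)^2\}\le C$ on $\mathcal E$. Put $\Theta=n^{r/(2r+1)}$ and $\mathcal A=\{\alpha:\omega^\alpha\le\Theta\}$. For every $z>1/r$,
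$$|\mathcal A|\le\Theta^z\prod_i(1-\omega_i^{-z})^{-1}\le C_z\Theta^z.$$
Hence, $(J+1)|\mathcal A|\le Cn^{1/(2r+1)+\eta}$, and $|\alpha|\le J$ on $\mathcal A$.

Let $\hat L$ be the orthogonal series estimator in the functions $\mathrm{He}_j(Y)P_\alpha(Z)/\sqrt{j!}$, for $j\le J$ and $\alpha\in\mathcal A$. The square roots cancel in $\hat L$, so it is computed by rational operations. The basis functions have $L^4$ norm at most $3^{(j+|\alpha|)/2}$. By (b), the variance is at most $Cn^{1/(2r+1)+2\eta-1}$.

For the bias, $\mathcal A$ is downward closed, so the span of its $P_\alpha$ contains every $Z^\alpha$ with $\alpha\in\mathcal A$. The part of $(b\cdot Z)^j$ formed by the other monomials has second moment
$$\sum_{\alpha,\alpha'\notin\mathcal A,\ |\alpha|=|\alpha'|=j}\binom j\alpha\binom j{\alpha'}b^{\alpha+\alpha'}EZ^{\alpha+\alpha'}\le\Theta^{-2}E\Big(\sum_i\omega_ib_iZ_i\Big)^{2j},$$
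because every term is nonnegative by symmetry of the scores. Divide by $j!$, sum over $j$, and use convexity in $G$. The squared bias is at most $C\Theta^{-2}$. ∎

From now on, $G$ has at most $q=q_n$ atoms, $m=\max(2,\lfloor\gamma\rfloor+1)$, and $\Delta=\|\hat L-\Psi(G)\|+1/n$.

**Lemma 2.** *From $\hat L$, one can efficiently compute a rational orthonormal basis of a subspace $V$, of dimension $d\le p_0+q$, that contains the first $p_0$ coordinate vectors. The image $G_V$ of $G$ under the orthogonal projection $\Pi_V$ satisfies the following.*

(a) $\|\Psi(G_V)-\Psi(G)\|\lessapprox\Delta$.

(b) *With probability at least $1-1/n$, the second half of the sample efficiently gives all moments of $G_V$ of order at most $2m$, with errors $\lessapprox n^{-(1-\eta)/2}$.*

*Proof.* (a) Let $\nabla$ be the gradient in the scores $Z_i$ with $i>p_0$, and let $E_i$ integrate out $Z_i$. The $L^2$ Markov inequality on a fixed interval states that $\|g'\|\le CJ^2\|g\|$ for polynomials of degree at most $J$. Thus, for $g$ of total degree at most $J$ in $Z$,
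$$\|\nabla g\|^2\le CJ^4\sum_i\|g-E_ig\|^2\le CJ^5\|g\|^2,$$
since each $P_\alpha$ in its expansion involves at most $J$ scores. This extends to functions of infinitely many scores by taking limits.

Let $V$ be spanned by the first $p_0$ coordinate vectors and $q$ leading eigenvectors of the finite matrix $E_0\nabla\hat L\nabla\hat L^\top$. These minimize $\|\Pi_{V^\perp}\nabla\hat L\|$, and we only need the minimum to within $1/n$. An approximate eigendecomposition and rational Householder reflections give a suitable rational orthonormal basis in polynomial time.

Put $\Psi_b'=\sum_{j=1}^J\mathrm{He}_j(Y)(b\cdot Z)^{j-1}/(j-1)!$. The gradient $\nabla\Psi(G)=\int b_{>p_0}\Psi_b'\,dG$ takes values in a subspace of dimension at most $q$. Write $v=\Pi_{V^\perp}b$ and $\mathbf g=\Pi_{V^\perp}\nabla\Psi(G)=\int v\Psi_b'\,dG$. Comparing $V$ with that subspace gives
$$\|\mathbf g\|\le2\|\nabla(\hat L-\Psi(G))\|+1/n\lessapprox\Delta.$$
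By Taylor's formula and (A.5),
$$\|\Psi(G_V)-\Psi(G)\|\le\|Z\cdot\mathbf g\|+C\int|v|^2dG.$$

The $\mathrm{He}_2(Y)$ component of $\mathbf g$ has norm $\sqrt2\,\|\int vb^\top dG\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. This operator has rank at most $q$ and trace $\int|v|^2dG$. Hence, $\int|v|^2dG\le\sqrt q\|\mathbf g\|$.

Next, write $\mathbf g=\sum_{l\le q}g_le_l$ with fixed orthonormal vectors $e_l$. By (A.2), $\|g_l\|_4\le C^J=n^{O(1)}$, and $P(|e_l\cdot Z|>\log n)\le2e^{-(\log n)^2/2}$. Splitting at $|e_l\cdot Z|=\log n$ gives $\|(e_l\cdot Z)g_l\|\le\|g_l\|\log n+1/n$. Summing over $l$ proves (a).

(b) Condition on the first half. A monomial of degree $j\le2m$ in the coordinates of $\Pi_Vb$ is a product of $j$ unit linear forms in $b$. It therefore equals $\sum_{|\alpha|=j}c_\alpha b^\alpha$, with $\sum c_\alpha^2\le j!$ and $n^{O(1)}$ terms.

By (A.1) and (A.3), $e=\mathrm{He}_j(Y)\sum c_\alpha\tilde P_\alpha(Z)$ is unbiased for its moment. Also, $\|e\|\le C$ and $\|e\|_4\le n^{O(1)}$, so $e$ has variance at most $Cn^\eta$ by Lemma 1(b). The median of $\lceil C\log n\rceil$ block means has the stated accuracy with probability at least $1-n^{-2}$. Take a union bound over the moments. ∎

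The next lemma approximates real roots by rational functions of low degree. That doubly logarithmic arithmetic depth suffices for root finding is due to Renegar (1987). We prove the form that we need.

**Lemma 3.** *Fix integers $k\ge0$ and $B\ge1$. For each integer $\lambda\ge2$, one can compute in time $\lambda^C$ a list of rational functions, of degree at most $\lambda^C$, in the coefficients of a univariate polynomial $P$ of degree at most $k$. If $P\not\equiv0$ and $t\in[-B,B]$ is a root, then some member has nonzero denominator at $P$ and value within $2^{-\lambda}$ of $t$.*

*Proof.* Use induction on $k$, the case $k=0$ being vacuous. Call *anchors* the integers in $[-B,B]$ and the members of the list for $(k-1,B+1,\lambda+1)$, applied to $P'$ and to $P''$.

Let $\varrho$ be the smaller of $1$ and the distance from $t$ to the real zeros of $P'$ and $P''$, ignoring $P''$ if it vanishes identically. Some anchor is within $\varrho+2^{-\lambda-1}$ of $t$. This suffices if $\varrho\le2^{-\lambda-1}$.

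Otherwise, $|P'|$ is positive and monotone on $I=(t-\varrho,t+\varrho)$. It is therefore at most $|P'(t)|$ on one half of $I$. Rescaling and the equivalence of norms on polynomials give $|P''|\le c_k|P'(t)|/\varrho$ on $I$, with $c_k\ge1$. Newton's iterates from any $t_0$ with $|t_0-t|\le\varrho/(2c_k)$ are then defined and satisfy
$$|t_{i+1}-t|\le c_k|t_i-t|^2/\varrho.$$
Thus, $\lceil\log_2\lambda\rceil$ steps give accuracy $2^{-\lambda}$.

An anchor lies within $2\varrho$ of $t$, so a suitable $t_0$ is that anchor plus $j2^{-i}$, for integers $|j|\le C$ and $0\le i\le\lambda+C$. List all anchors and the Newton outputs from all these starting points. Each step multiplies degrees and coefficient lengths by a bounded factor, which gives the complexity claims. ∎

We use the following result of real algebraic geometry (Renegar (1992); Basu, Pollack and Roy (2006, Chapter 13)).

**Sign enumeration.** *Given $s\ge2$ integer polynomials in $N$ variables, of degree at most $k\ge2$ and coefficient length at most $\tau$, all sign vectors that they realize on $\mathbb R^N$ can be listed in $\tau^{O(1)}(sk)^{O(N)}$ bit operations.*

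Identify $V$ with $\mathbb R^d$. A *chart* is a map $\mathbb R^N\to\mathbb R^d$ given by polynomial numerators and a common denominator, with degrees $\lessapprox1$, rational coefficients of length $n^{O(1)}$, and
$$N=O\{(\log n)^{\gamma/m}\log\log n\}.$$
Its image is taken over points where the denominator is nonzero. Since $\gamma<m$, we have $(\log n)^{CN}=n^{o(1)}$. Such polynomials can therefore be written out in full, and sign enumeration for polylogarithmically many of them takes polynomial time.

**Lemma 4.** *Let $\delta\asymp n^{-1/2+\eta}$ be rational. On the event in Lemma 2(b), an efficient randomized procedure produces a list of charts with the following property, with probability at least $1/2$. To each atom $b$ of $G_V$ corresponds a point $c(b)$ in the image of a chart, and*
$$\int|c(b)-b|^{2m}dG_V\lessapprox\delta.$$

*Proof.* Let $D$ be the least integer with $\binom Dm\ge4q$, so $D=O(q^{1/m})$. Draw a $D\times d$ matrix $S$ of independent random signs, with columns $S_i$. For $x\in\mathbb R^D$, let $\mathbf v(x)$ list the products $x^I=\prod_{l\in I}x_l$ over sets $I$ of size at most $m$. Define
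$$M_i=\int\mathbf v(Sb-b_iS_i)\,\mathbf v(Sb-b_iS_i)^\top dG_V(b),\qquad1\le i\le d.$$
Its range $W_i$ has dimension at most $q$ and does not depend on $S_i$. The estimated moments give a symmetric $\hat M_i$ with $\|\hat M_i-M_i\|_{\rm op}\le\delta$. Put
$$Q_i(u,t)=\delta\,\mathbf v(u-tS_i)^\top(\hat M_i+2\delta I)^{-1}\mathbf v(u-tS_i).$$
Since $M_i+\delta I\preceq\hat M_i+2\delta I\preceq M_i+3\delta I$,
$$\int Q_i(Sb,b_i)\,dG_V\le q\delta,\qquad Q_i(u,t)\ge\tfrac13\,\mathrm{dist}^2\{\mathbf v(u-tS_i),W_i\}.\tag{A.6}$$

Fix an atom $b$ and an index $i$, and condition on all columns except $S_i$. Then $x_0=Sb-b_iS_i$ is fixed. There is a fixed linear map $\mathcal T$, of norm $\lessapprox1$, with $\mathcal T\mathbf v(x)=((x-x_0)^I)_{|I|=m}$. In particular,
$$\mathcal T\mathbf v(Sb-tS_i)=(b_i-t)^m\chi,\qquad\chi=(S_i^I)_{|I|=m}.$$
Here, $E\chi\chi^\top$ is the identity and $|\chi|^2\ge4q$. The projection of $\chi$ on $\mathcal TW_i$ has mean squared norm at most $q$. By Markov's inequality, $\mathrm{dist}(\chi,\mathcal TW_i)\ge1$ with probability at least $1/2$. On that event, (A.6) gives
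$$|t-b_i|^{2m}\lessapprox Q_i(Sb,t)\quad\text{for all real }t.$$

Repeat the construction with $\lceil\log_2(2qd)\rceil$ independent matrices, each with its own block of variables $u$. Let $\bar Q_i(u,t)$ be the sum of the resulting polynomials, and let $u(b)$ concatenate the vectors $Sb$. By a union bound, with probability at least $1/2$,
$$|t-b_i|^{2m}\lessapprox\bar Q_i(u(b),t)\quad\text{for all atoms }b\text{, all }i\text{, and all }t.\tag{A.7}$$

Apply Lemma 3 to $\partial_t\bar Q_i(u,\cdot)$ with accuracy $1/n$, and add the constants $\pm B$. This gives a list of candidate rational functions of $u$. Among the candidates defined at $u$, select the first that minimizes $\bar Q_i(u,\cdot)$, and call its value $\Phi_i(u)$.

Some candidate is within $1/n$ of a minimizer over $[-B,B]$. Also, $\bar Q_i(u(b),\cdot)$ has Lipschitz constant $\lessapprox1$ on $[-B-1,B+1]$, since $\delta(\hat M_i+2\delta I)^{-1}\preceq I$. Hence,
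$$\bar Q_i\{u(b),\Phi_i(u(b))\}\le\bar Q_i(u(b),b_i)+\delta.$$
With (A.6) and (A.7), this proves the bound for $c(b)=\Phi(u(b))$.

It remains to list the charts. All $d$ selections are determined by the signs of the candidates' denominators and of the numerators of their pairwise differences in $\bar Q_i$. These are polylogarithmically many polynomials of polylogarithmic degree. Sign enumeration lists the selections that occur, and each selection is a chart. ∎

We now define the moves in step 4. For a polynomial $p$ of degree at most three on $\mathbb R^d$ and a point $x$, write
$$p(x+v)=p(x)+g\cdot v-v^\top Hv+T(v,v,v),$$
with $H$ and $T$ symmetric.

Let $A$ be symmetric, with nonzero leading minor of order $i-1$. Let $e_i(A)$ be the vector with $i$th coordinate one and later coordinates zero, such that the first $i-1$ coordinates of $Ae_i(A)$ vanish. Then $e_i(A)^\top Ae_i(A)$ is the ratio of the leading minors of orders $i$ and $i-1$. If $A$ is positive definite, these vectors form an $A$-orthogonal basis.

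A *move* from $x$ goes to
$$x+\theta A^{-1}g\quad\text{or}\quad x+\theta_1e_i(A)+\theta_2e_j(A)+\theta_3e_k(A),\qquad A=H+\mu I,$$
for any indices and real parameters for which the expression is defined.

**Lemma 5.** *Fix $a\in\mathbb R^d$ and $\Lambda\ge1$. When $p(x)<p(a)$, define $\ell(x)>0$ by*
$$\ell(x)^2=p(a)-p(x)+|(a-x)^\top H(a-x)|.$$
*From any such $x$, there is a move to a point $x'$ for which one of the following holds, with $C$ absolute:*

(i) *$p(x')\ge p(a)$ and $|x'-a|\le C(\Lambda d)^{3/2}|x-a|$;*

(ii) *$p(x')<p(a)$, $|x'-a|\le4|x-a|$, and $\ell(x')^2\le49\,\ell(x)^2/\Lambda$.*

*Proof.* Put $w=a-x$, $s=|w|$, $\ell=\ell(x)$, and $\mu=\ell^2/(\Lambda s^2)$.

*Case 1: $H+\mu I/2$ is not positive definite.* Let $i$ be the order of its first nonpositive leading minor. The unit vector $e$ along $e_i(H+\mu I/2)$ satisfies $e^\top He\le-\mu/2$. With $t=\sqrt{2\Lambda}\,s$, the average of $p(x\pm te)$ is at least $p(x)+\ell^2\ge p(a)$. This gives (i).

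In the remaining cases, $A=H+\mu I\succeq\mu I/2$. Write $|v|_A^2=v^\top Av$. Then
$$|v|^2\le2\Lambda s^2|v|_A^2/\ell^2,\qquad|v^\top Hv|\le|v|_A^2,\qquad|w|_A^2\le2\ell^2.\tag{A.8}$$
Let $\tau$ be the norm of the trilinear form $T$ with respect to $|\cdot|_A$.

*Case 2: $\tau\ell\ge1/\Lambda$.* In the $A$-normalized basis $e_i(A)$, some entry of $T$ has modulus at least $\tau d^{-3/2}$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach (1938)). Hence, some $e$ in the span of three basis vectors has $|e|_A=1$ and $T(e,e,e)\ge\tau d^{-3/2}$.

The odd part $h(t)$ of $t\mapsto p(x+te)$ satisfies $h(2t)-2h(t)=6t^3T(e,e,e)$. Thus, for $t>0$, one of the steps $\pm te,\pm2te$ increases $p$ by at least $2t^3T(e,e,e)-4t^2$. For $t=3\Lambda d^{3/2}\ell$, this is at least $2t^2\ge\ell^2$. With (A.8), we obtain (i).

*Case 3: $\tau\ell<1/\Lambda$.* Let $v$ maximize $g\cdot v-|v|_A^2$ subject to $|v|_A^2\le2\ell^2$. It is a multiple of $A^{-1}g$. By strong concavity, its objective value exceeds that of the feasible point $w$ by at least $|v-w|_A^2$. For $x'=x+v$, therefore,
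$$p(x')-p(a)\ge|v-w|_A^2-\mu s^2-2^{5/2}\tau\ell^3\ge|v-w|_A^2-7\ell^2/\Lambda.$$
If $p(x')\ge p(a)$, then (i) follows from (A.8).

Otherwise, both $p(a)-p(x')$ and $|w'|_A^2$ are at most $7\ell^2/\Lambda$, where $w'=w-v$. By (A.8), $|w'|^2\le14s^2$. The quadratic coefficient at $x'$ is $H'=H-3T(v,\cdot,\cdot)$, so
$$|w'^\top H'w'|\le(1+3\sqrt2\,\tau\ell)|w'|_A^2\le6|w'|_A^2.$$
This gives (ii). ∎

The last lemma is the construction for the lower bound. Encoding a hard problem in the sign of a quartic is classical (Murty and Kabadi (1987)). The main point is part (b).

**Lemma 6.** *Fix an integer $m\ge2$ and put $k=2m+1$. Given $A\in\{0,\pm1\}^{d\times d}$ with $d\ge2$, one can compute in time $d^C$ rational numbers $\mu_\alpha$, for $|\alpha|\le k$, and a quartic $U$ on $\mathbb R^{2d+2}$ whose coefficients have absolute sum at most $d^C$. Here, $C$ depends only on $m$, and the following hold.*

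(a) *If $A\sigma=0$ has no solution in $\{\pm1\}^d$, then $U\le0$ everywhere.*

(b) *Otherwise, some probability distribution $\Gamma$ with at most $Cd^m$ atoms, each of norm at most $d^C$, has moments $\mu_\alpha$ and satisfies $\int U\,d\Gamma\ge d^{-C}$.*

*Proof.* Write points as $(\sigma,w,t_1,t_2)$ with $\sigma,w\in\mathbb R^d$, and set
$$U=t_1^2t_2^2-\tfrac38(t_1^2+t_2^2-1)^2-36d^2\Big\{\sum_i(\sigma_i^2-1)^2+t_1^2|w|^2+t_2^2|w-A\sigma|^2\Big\}.$$
Its coefficients have absolute sum $O(d^5)$.

(a) If $t_1^2+t_2^2\ge6$, the first two terms have a nonpositive sum. Otherwise, $z=\min(t_1^2,t_2^2)<3$ and $t_1^2t_2^2\le6z$.

Let $\bar\sigma$ be a nearest sign vector to $\sigma$. Then $1\le|A\bar\sigma|\le|A\sigma|+d|\sigma-\bar\sigma|$ and $|\sigma-\bar\sigma|^2\le\sum_i(\sigma_i^2-1)^2$. The expression in braces is therefore at least
$$\frac z3\Big\{\sum_i(\sigma_i^2-1)^2+|A\sigma|^2\Big\}\ge\frac{z}{3(1+d^2)}\ge\frac z{6d^2}.$$
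Hence, $U\le0$.

(b) Let $A\sigma^*=0$. By Alon, Babai and Itai (1986), there is a list $\mathcal C$ of sign vectors, of known length $N_0\le2(2d)^m$, whose uniform distribution has $k$-wise independent unbiased coordinates. Flipping coordinates preserves this property, so we may assume that $\sigma^*\in\mathcal C$.

Let $M$ be a large integer, chosen below. For a sign vector $\sigma$, define two distributions:

- $\Gamma^{\rm near}_\sigma$ is uniform on the four points $(\sigma,0,\pm1,0)$ and $(\sigma,A\sigma,0,\pm1)$, at which $U=0$.
- $\Gamma^{\rm far}_\sigma$ is uniform on the points $jM(\sigma,0,t)$, for $1\le j\le k-3$ and $t\in\{0,\pm1\}^2$.

For $\zeta\in(0,1/2]$, put
$$\Gamma_0=\frac1{N_0}\sum_{\sigma\in\mathcal C}\{(1-\zeta)\Gamma_\sigma^{\rm near}+\zeta\,\Gamma_\sigma^{\rm far}\}.$$
Every atom is an affine function of $\sigma$. The moments of $\Gamma_0$ up to order $k$ are thus unchanged if $\mathcal C$ is replaced by the whole cube. They can be computed in time $d^C$ without knowing $\sigma^*$.

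Solve the Vandermonde system
$$\sum_{j=1}^{k-3}g_j(jM)^4=0,\qquad\sum_{j=1}^{k-3}g_j(jM)^l=-1\quad(5\le l\le k).$$
Its solution satisfies $|g_j|\le c_kM^{-5}$, for an integer $c_k$. With $a_{\pm1}=1$ and $a_0=-2$, define the signed measure
$$\nu=\sum_{t\in\{0,\pm1\}^2}a_{t_1}a_{t_2}\Big\{\delta_{(\sigma^*,0,t)}+\sum_{j=1}^{k-3}g_j\delta_{jM(\sigma^*,0,t)}\Big\}.$$
The sum over $t$ annihilates every monomial not divisible by $t_1^2t_2^2$. The choice of $g_j$ annihilates every monomial of degree $5,\dots,k$. Thus, the only nonzero moment of $\nu$ up to order $k$ is $\int t_1^2t_2^2\,d\nu=4$. In particular, $\int U\,d\nu=1$.

Set $\zeta=3kc_kM^{-5}$ and $\Gamma=\Gamma_0+\nu/(16N_0)$. We check that $\Gamma\ge0$.

The negative undilated atoms of $\nu/(16N_0)$ have mass $-1/(8N_0)$. Because $A\sigma^*=0$, they are exactly the atoms of $\Gamma^{\rm near}_{\sigma^*}$, where $\Gamma_0$ has mass at least $1/(8N_0)$. Each dilated atom has absolute mass at most $c_kM^{-5}/(4N_0)$. This is less than the mass $\zeta/\{9(k-3)N_0\}$ contributed there by $\Gamma^{\rm far}_{\sigma^*}$. Hence, $\Gamma$ is a probability distribution with $O(d^m)$ atoms.

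Finally, $|\int U\,d\Gamma_0|\le C\zeta d^5M^4\le Cd^5/M$. Taking $M$ to be a large constant multiple of $d^5N_0$ gives $\zeta\le1/2$ and $\int U\,d\Gamma\ge1/(32N_0)$. The formulas for the moments of $\Gamma$ do not involve $\sigma^*$. We use them to define $\mu_\alpha$ whether or not a solution exists. ∎

### A2. Proof of Theorem 1

*The statistical bound.* This part is standard; compare Cai and Yuan (2012). Take $p=\lceil n^{1/(2r+1)}\rceil$ and single components $b\in\{\pm cn^{-1/2}\}^p$, which lie in $\mathcal E$ for small $c$. Between two of them, the Kullback–Leibler divergence is $|b-b'|^2/2$. By (A.2), the loss is
$$2E\big[1-\exp\{-((b-b')\cdot Z)^2/8\}\big]\asymp|b-b'|^2.$$
The Varshamov–Gilbert bound and Fano's inequality (Tsybakov (2009, Chapter 2)) give worst-case risk at least $c'p/n$ for every estimator. Hence, $\kappa(\gamma)\le2r/(2r+1)$, which proves the theorem for $\gamma\le2$.

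*The reduction.* Let $\gamma>2$. In this proof, put $m=\lceil\gamma\rceil-1<\gamma$ and $k=2m+1$. Suppose that an efficient mixture estimator satisfies (2.1) with $a>2/(m+1)$. Choose rational numbers with
$$\frac m\gamma<\vartheta<1,\qquad\frac2{m+1}<8\lambda<a'<a.$$

Take a 3-SAT formula. At a linear cost in size, we may assume three distinct variables in each clause. Encode truth values by $\pm1$, and introduce a common sign variable $\sigma_0$. For a clause with literals $l_1,l_2,l_3$, introduce new signs $s_1,s_2$ and the equation
$$l_1+l_2+l_3+s_1+s_2-\sigma_0=0.$$
By symmetry we may take $\sigma_0=1$, and the equation is then solvable exactly when the clause is satisfied. After padding with zero rows, we obtain a matrix $A$ as in Lemma 6, with $d$ linear in the number of clauses.

Set $n=2^{\lceil d^\vartheta\rceil}$, and choose a rational $s\asymp n^{-\lambda}$. Every fixed power of $d$ is $n^{o(1)}$, and $q_n/d^m\to\infty$.

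If the formula is satisfiable, let $G$ be the law of $(s\xi,0,0,\dots)$ for $\xi\sim\Gamma$. Its atoms have norm at most $\bar s=n^{-\lambda+o(1)}$. By A1, its mixture belongs to $\mathcal M_{q_n}(R)$ for large $d$.

*Simulating the sample.* From $A$ alone, compute
$$\tilde L=\sum_{|\alpha|\le k}\mathrm{He}_{|\alpha|}(Y)\,s^{|\alpha|}\mu_\alpha Z^\alpha/\alpha!,$$
and let $\bar L$ be $\tilde L$ clipped to $[1/2,3/2]$. Draw $n$ observations from the law proportional to $\bar L\,d\mathbb P_0$ by rejection sampling, accepting with probability $2\bar L/3\ge1/3$. The digits needed by the estimator can be generated in time $n^{O(1)}$, with total variation error $o(1)$.

Suppose that the formula is satisfiable. By (A.1) and (A.2),
$$\|L_G-\tilde L\|^2\le\sum_{j>k}(2\bar s^2)^j,\qquad\|\tilde L-1\|_{2k+2}\le C\bar s.$$
Also, $|\bar L-\tilde L|\le|2(\tilde L-1)|^{k+1}$. Therefore,
$$\|\sqrt{\bar L}-\sqrt{L_G}\|\le\sqrt2\,\|\bar L-L_G\|\le C\bar s^{k+1}.$$
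Normalizing $\bar L$ at most doubles this distance. Since $n\bar s^{2k+2}=n^{1-4(m+1)\lambda+o(1)}\to0$, the simulated sample is within total variation $o(1)$ of a sample from $G$. By Markov's inequality, the estimator run on it has loss at most $n^{-a'}$ with probability $1-o(1)$.

*Reading the answer.* Restrict each fitted coefficient vector to its first $2d+2$ coordinates. Declare the formula satisfiable if some resulting vector $b$ has $U(b/s)>0$. By Lemma 6(a), this never happens for an unsatisfiable formula. We show that it does happen for a satisfiable one when the loss is at most $n^{-a'}$.

Let $Z$ now denote the first $2d+2$ scores. Under the fitted law $\hat P$, we can write $Y=b\cdot Z+\varepsilon$, with $(b,\varepsilon)$ independent of $Z$. Here, $\varepsilon$ collects the intercept, the error, and the other scores.

Under the true law, $P(|Y|>\log n)$ decreases faster than any power of $n$. The Hellinger bound therefore gives $\hat P(|Y|>\log n)\le Cn^{-a'}$. By symmetry, (A.2), and the Paley–Zygmund inequality,
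$$\hat P(|Y|\ge|\varepsilon|+|b|/2\mid b,\varepsilon)\ge3/32.$$
Hence, $\hat P(|\varepsilon|+|b|/2>\log n)\le Cn^{-a'}$.

Let $\hat P'$ be $\hat P$ conditioned on $|\varepsilon|+|b|/2\le\log n$. Under $\hat P'$, the pair $(b,\varepsilon)$ remains independent of $Z$, and the law of $(Y,Z)$ is within Hellinger distance $Cn^{-a'/2}$ of the truth.

For $|\alpha|\le4$, the statistic $Y^{|\alpha|}\tilde P_\alpha(Z)$ has second moment at most $C(\log n)^8$ under both laws. By (A.3), its means are $E_{\hat P'}b^\alpha$ and $\int b^\alpha dG$. By the Cauchy–Schwarz inequality, these differ by at most $Cn^{-a'/2}(\log n)^4$. Consequently,
$$E_{\hat P'}U(b/s)\ge\int U\,d\Gamma-n^{4\lambda-a'/2+o(1)}>0,$$
because $\int U\,d\Gamma\ge n^{-o(1)}$ and $4\lambda<a'/2$. Some fitted component thus has $U(b/s)>0$.

The procedure decides 3-SAT in time $n^{O(1)}=2^{o(d)}$, which contradicts B1. ∎

### A3. Proof of Theorem 2

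Let $m=\max(2,\lfloor\gamma\rfloor+1)$. Compute $\hat L$, $V$, and the moments. Run Lemma 4 independently $\lceil\log_2n\rceil$ times, and pool the charts. With probability $1-O(1/n)$, its conclusion holds for the pooled list. We work on this event.

*The extended charts.* Let $h$ be a rational linear combination of $\hat L$ and at most $n$ functions $\Psi(b')$, with rational $b'\in V$. Put $F(b)=(h,\Psi(b))$, a polynomial of degree at most $J$ on $V$.

For each chart $\Phi$, let $p$ be the cubic Taylor polynomial of $F$ at $\Phi(u)$. Starting from $\Phi(u)$, apply every sequence of at most $\lceil2/\eta\rceil$ types of move for $p$, treating their real parameters as new variables.

There are $d^3+1$ types. By Cramer's rule, each move adds at most four variables and multiplies degrees by a polylogarithmic factor. Its denominator is a product of earlier denominators and the required minors. The results are therefore charts. Add the constant chart $0$.

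These charts and their compositions with $F$ can be computed efficiently. Indeed, the homogeneous parts of $F$ are linear combinations of
$$E\{Z^\alpha(b\cdot Z)^j\}\quad\text{and}\quad E\{(b'\cdot Z)^j(b\cdot Z)^j\}.$$
By independence, these are obtained from products, over the scores, of power series in one or two variables with rational coefficients. Truncated multiplication evaluates them at rational points in polynomial time. Interpolation then gives the derivatives of $F$ up to order three at such points. After clearing denominators, every required polynomial is recovered by interpolation on a grid of $n^{o(1)}$ points.

*An optimization step.* We claim that one can efficiently find a rational $\hat b\in2\Omega\cap V$ with
$$F(\hat b)\ge\int F\,dG_V-\epsilon\|h\|,\qquad\epsilon=n^{-1/m+10\eta}.\tag{A.9}$$
The case $h=0$ is trivial. The set of moves is unchanged when $p$ is multiplied by a positive number, so assume $\|h\|=1$ in the analysis. By (A.5), $F$ and its first four derivatives are bounded on $2\Omega$.

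Take an atom $b$ of $G_V$, and put $s=|c(b)-b|$. Projection on $V$ increases neither $|b|$ nor $|b_{>p_0}|$, so $\Omega$ contains the ball of radius $1/40$ around $b$.

If $s>n^{-2\eta}$, then $F(0)\ge F(b)-Cn^{8\eta}s^4$.

If $s\le n^{-2\eta}$, let $p$ be the cubic Taylor polynomial of $F$ at $c(b)$. Apply Lemma 5 repeatedly from $c(b)$, with target $b$ and $\Lambda=n^\eta$, stopping if the value $p(b)$ is reached. Initially, $\ell^2\le C$. After at most $\lceil2/\eta\rceil$ moves, we have a point $x$ with
$$p(x)\ge p(b)-Cn^{-2},\qquad|x-b|\lessapprox n^{3\eta/2}s.$$
In particular, $x\in\Omega$. Taylor's formula at $c(b)$ gives $F(x)\ge F(b)-Cn^{-2}-n^{7\eta}s^4$.

Let $F^*$ be the supremum of $F$ over the points of $\Omega$ in the images of the extended charts. Average the two cases over $G_V$. Jensen's inequality, which applies because $m\ge2$, and Lemma 4 give
$$\int F\,dG_V-F^*\le Cn^{-2}+Cn^{8\eta}\Big(\int s^{2m}dG_V\Big)^{2/m}\lessapprox n^{-1/m+9\eta}.$$

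For each chart, sign enumeration decides whether its image contains a point of $\Omega$ that lies in a given box and has $F$ above a given level. Bisect first on the level and then on each coordinate. This gives a dyadic point $\hat b\in2\Omega$, with $O(\log n)$ digits per coordinate in the basis of $V$, such that $F(\hat b)\ge F^*-C/n$. This proves (A.9).

*Greedy fitting.* Put $h_0=0$. Given $h_t$, obtain $\hat b_{t+1}$ from (A.9), and set $h_{t+1}=h_t+\hat L-\Psi(\hat b_{t+1})$. With $\epsilon'=\epsilon+\|\hat L-\Psi(G_V)\|$, we have
$$(h_t,\hat L-\Psi(\hat b_{t+1}))\le\epsilon'\|h_t\|.$$
By (A.5), it follows that
$$\|h_{t+1}\|^2\le(\|h_t\|+\epsilon')^2+(C+\Delta)^2.$$
Induction gives $\|h_t\|\le t\epsilon'+(C+\Delta)\sqrt t$.

Let $\hat G$ give weight $1/n$ to each of $\hat b_1,\dots,\hat b_n$. These vectors are finitely supported, so they define coefficient functions in $\mathcal F$. Since $\hat L-\Psi(\hat G)=h_n/n$, Lemma 2(a) and (A.5) give
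$$\|L_{\hat G}-L_G\|\lessapprox\Delta+n^{-1/m+10\eta}.$$

Run the procedure with a polynomial time limit, and return the single component $b=0$ if an operation fails or the limit is exceeded. Outside the event considered, the loss is at most two. Lemma 1(a) and (c) now yield
$$E\,\mathcal R_n(\hat f,f^*)\le Cn^{22\eta}\{n^{-2r/(2r+1)}+n^{-2/m}\},$$
uniformly over $\mathcal M_{q_n}(R)$. For $\gamma<1$, the first term dominates. For $\gamma\ge1$, we have $m=\lfloor\gamma\rfloor+1$. Taking $\eta$ small proves the theorem. ∎

### A4. Proof of Theorem 3

Part (a) follows from Theorems 1 and 2, because $\lceil\gamma\rceil=\lfloor\gamma\rfloor+1$ for noninteger $\gamma$.

Part (b) follows from the same theorems, because a positive integer $j$ satisfies $2/j\ge2r/(2r+1)$ exactly when $j\le2+\lfloor1/r\rfloor$.

In (c), the class eventually contains $\mathcal M_{\lceil(\log n)^\gamma\rceil}(R)$ for each fixed $\gamma$. Apply Theorem 1 with $\gamma>2/a$.

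For (d), the statistical bound in Section A2 holds for all estimators. Without a time limit, choose a member of $\mathcal M_{q_n}(R)$ whose $L_{\hat G}$ minimizes the distance to $\hat L$ to within $1/n$. Then $\|L_{\hat G}-L_G\|\le C\Delta$.

Without the mixture requirement, output the coefficients of $\hat L$, and take $\hat f(y|x)$ proportional to $\max(\hat L,0)\phi(y)$. Use $\phi(y)$ where this function vanishes identically. Taking the positive part does not increase the $L^2$ error, and normalizing at most doubles the Hellinger distance.

In both cases, Lemma 1 gives risk $O(n^{-2r/(2r+1)+3\eta})$, with $\eta$ arbitrarily small. ∎
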